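# SHARP LIMITS ON MODEL BIAS FOR LIKELIHOOD EFFICIENCY IN REGRESSION WITH SMALL LEVERAGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how inaccurate a linear model may be before a non-Gaussian likelihood loses its advantage over least squares. The errors have a positive density, finite variance and finite Fisher information, and they generate a complete location family. For every design with vanishing leverages we give a necessary and sufficient condition on the squared model bias $B$ for the information bound to be attainable, and another for least squares to be asymptotically minimax. With $n$ observations, $k$ parameters and balanced leverages, the conditions are $B/\sqrt{nk}\to0$ and $B/\sqrt{nk}\to\infty$. The lower bounds cover all estimates, even when the error law is known. Maximum likelihood can already fail at the order $\max(k,\sqrt n)$.

*Keywords and Phrases:* approximately linear model, minimax lower bound, Fisher information, leverage, robust regression

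*AMS Subject Classification:* Primary 62J05, Secondary 62C20, 62G35

## 1. Introduction and Results

Let $Y=\mu+e$ be observed in $\mathbb R^n$, where the errors $e_i$ are independent with common law $F$, mean zero and variance $\sigma^2$. A choice of regression variables defines a subspace $V$ of dimension $k\ge1$, with hat matrix $M$, leverages $h_i=M_{ii}$ and $h=\max_i h_i$. The mean $\mu$ need not lie in $V$. A *fit* is an estimate $\hat\mu$ with values in $V$. Its loss is

$$\|\hat\mu-\mu\|^2=\|\mu-M\mu\|^2+\|\hat\mu-M\mu\|^2 ,$$

and only the last term depends on the method of fitting. Under least squares this term has mean $\sigma^2k$. We ask how large the first term may be if a constant smaller than $\sigma^2$ is to be achieved.

The question comes from Härdle (1987). His selection rule rests on approximating the loss of a maximum likelihood fit by

$$\tilde R=\|\mu-M\mu\|^2+\gamma k, \tag{1}$$

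where $\gamma$ is the inverse Fisher information if the likelihood is correct. His Lemmas 1 and 2 give this approximation with remainder $o_p(\tilde R)$, under conditions that include $h\tilde R\to0$. We find the range of biases over which any method can deliver the term $\gamma k$.

Most earlier work lies at one of two extremes. Huber (1973), Portnoy (1985) and Mammen (1989) study M-estimates of growing dimension in exact models, and Bickel (1982) attains the information bound with unknown $F$ in fixed dimension. Hu and Wiens (2026) allow a bounded total squared bias, again in fixed dimension. At the other extreme, moment estimates are efficient when the conditional law of the response is unrestricted (Chamberlain, 1987), or in sufficiently rich mixture models (Tierney and Lambert, 1984).

For $k=1$ our threshold corresponds to an average squared bias of order $n^{-1/2}$. This scale is familiar from overdispersion (Cox, 1983) and from orthogonal estimating equations (see Bonhomme, Jochmans and Weidner, 2026). Polyanskiy and Wu (2021) determine minimax risks for scalar averages of many parameters, up to constant factors. Our question concerns the constant itself, and we allow arbitrary designs of growing dimension with small leverages.

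The law $F$ is fixed, while $V$, $k$ and a bound $B\in[0,\infty)$ depend on $n$. Put

$$\mathcal M(B)=\{\mu:\|\mu-M\mu\|^2\le B\},\qquad 
\Gamma_n=\frac1k\inf_{\hat\mu}\sup_{\mu\in\mathcal M(B)}E\|\hat\mu-M\mu\|^2 .$$

The fits in this infimum may use $F$ and $B$.

**Condition 1.** The law $F$ has mean zero, finite variance $\sigma^2$ and an everywhere positive, absolutely continuous density $f$. With $\psi=-f'/f$, the information $I=E\psi^2(e_1)$ is finite.

Let $\mathcal T$ be the set of $t$ for which $f(\cdot-t)/f$ belongs to $L^2(F)$.

**Condition 2.** The law $F$ is not Gaussian, and the functions $f(\cdot-t)/f$, $t\in\mathcal T$, span a dense subspace of $L^2(F)$.

Since $Ee_1\psi(e_1)=1$, a non-Gaussian law has $1/I<\sigma^2$. Both conditions hold for Laplace and logistic errors, and for Student errors with more than two degrees of freedom.

**Condition 3.** $h\to0$ as $n\to\infty$.

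Define

$$\pi_i=h_i/k,\qquad \beta_i=B\sqrt{h_i}/k .$$

The $\pi_i$ sum to one. Let $Z_n$ be a random variable that takes the value $\beta_i$ with probability $\pi_i$. Both limits on the bias can be read from this variable.

**Theorem 1.** *Under Conditions 1–3, all limit points of $\Gamma_n$ lie in $[1/I,\sigma^2]$, and*

(a) *$\Gamma_n\to1/I$ if and only if $Z_n\to0$ in probability;*

(b) *$\Gamma_n\to\sigma^2$ if and only if $Z_n\to\infty$ in probability.*

**Remark 1.** The indices with $h_i<\varepsilon^2k/n$ have $\pi$-mass at most $\varepsilon^2$. Hence

$$P\{Z_n<\varepsilon B/\sqrt{nk}\}\le\varepsilon^2 . \tag{2}$$

Under the conditions of the theorem, least squares is therefore asymptotically minimax whenever $B/\sqrt{nk}\to\infty$. Call a design *balanced* if $h=O(k/n)$. Then also $Z_n=O(B/\sqrt{nk})$, and the conditions in (a) and (b) become

$$B/\sqrt{nk}\to0\qquad\text{and}\qquad B/\sqrt{nk}\to\infty .$$

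**Remark 2.** A remainder $o_p(\tilde R)$ in (1) identifies $\gamma$ only when the squared bias is $O(k)$. In that range Härdle's leverage condition reads $hk\to0$, which forces $k^2/n\to0$. Part (a) needs only $h\to0$ there. In the other direction, take a balanced design with $k=o(n^{1/3})$. His leverage condition then admits $\sqrt{nk}\ll B\ll n/k$, where by (b) no fit improves on the constant $\sigma^2$.

Maximizing the likelihood does not reach the limit in (a). Consider the one-way layout with $k$ groups of size $m=n/k=1/h$. Let $\phi$ be a bounded, nondecreasing, nonconstant score with $E\phi(e_1)=0$. Its M-fit $\hat\mu_\phi$ takes, in each group, a point where $\vartheta\mapsto\sum\phi(Y_i-\vartheta)$ changes sign. This covers maximum likelihood for Laplace and logistic errors, and Huber's estimate for symmetric errors.

**Theorem 2.** *Under Condition 1 there are $c,C>0$, depending on $F$ and $\phi$, such that in the one-way layout with $m\ge C$ and $C\sqrt m\le B\le n$,*

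$$\sup_{\mu\in\mathcal M(B)}E\|\hat\mu_\phi-M\mu\|^2\ge c\min(B,hB^2).$$

Thus the M-fit has a larger maximal risk than least squares once $B$ exceeds a large multiple of $\max(k,\sqrt n)$. For $k=\sqrt n$ it fails at the order $n^{1/2}$, whereas the information bound remains attainable for all $B=o(n^{3/4})$.

The last result removes the need to know $F$.

**Theorem 3.** *Assume that Condition 3 holds, $V$ contains the constant vectors, $k\to\infty$, and $Z_n\to0$ in probability. There are fits $\hat\mu$, constructed from $Y$, $V$ and $B$ alone, such that for every $F$ satisfying Condition 1,*

$$k^{-1}\sup_{\mu\in\mathcal M(B)}E\|\hat\mu-M\mu\|^2\to1/I .$$

These results concern the risk in one submodel at a time, and not the subsequent choice among submodels. We do not determine the limit of $\Gamma_n$ between cases (a) and (b), and we make no claim about the cost of computing our fits.

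Section 2 derives Theorem 1 from four lemmas. Section 3 treats particular error laws and designs, and shows that the completeness in Condition 2 cannot be omitted. Section 4 proves Theorems 2 and 3, and Section 5 proves the lemmas.

## 2. Proof of Theorem 1

We write $\pi(S)=\sum_{i\in S}\pi_i$. All vectors in $V$ vanish at indices with $h_i=0$, and such indices are omitted from sums that involve leverages.

The lower bounds use a random model bias whose *distribution* changes with the regression parameter, in a way that cancels part of the score. Let $\mathcal N$ be the space of finitely supported signed measures $\nu$ on $\mathcal T$ with $\int d\nu=\int t\,d\nu=0$. Put

$$\psi_\nu=(\nu*f)/f,\qquad J(\nu)=E(\psi+\psi_\nu)^2(e_1),\qquad m_2(\nu)=\int t^2\,d|\nu| .$$

**Lemma 1.** *Assume Conditions 1 and 3. Fix $\tau>0$, $A\ge1$ and $\nu\in\mathcal N$ with $J(\nu)\le I$. Let $S=S_n$ be index sets with $\pi(S)\to s$ and*

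$$4A\tau\, m_2(\nu)\sum_{i\in S}\sqrt{h_i}\le B .$$

*Then*

$$\liminf\Gamma_n\ge\big\{\tau^{-2}+I-s(1-A^{-2})(I-J(\nu))\big\}^{-1}.$$

*If Condition 2 also holds, then $\inf_{\mathcal N}J=\sigma^{-2}$.*

The upper bounds correct least squares by a nonlinear function of its residuals. The bias of that function is small in a weighted $\ell_1$ norm, but its image under $M$ may be long. We therefore replace $M$ by a map that is insensitive to such perturbations.

Fix $\ell\ge1$ and let $U$ be the unit ball of $V$. For $a\in U$, obtain $c(a)$ by truncating each $a_i$ at $\pm\ell\sqrt{\pi_i}$. Define a seminorm on $\mathbb R^n$ by

$$[z]=\sup_{a\in U}|\langle z,c(a)\rangle|\le\min\Big(\|z\|,\ \ell\sum_i\sqrt{\pi_i}\,|z_i|\Big). \tag{3}$$

Set

$$N(z,v)=\sup_{a\in U}|\langle z,c(a)\rangle-\langle v,a\rangle|,\qquad 
H(z)=\arg\min_{v\in V}\Big\{N(z,v)+\frac{\|v\|^2}{\ell\sqrt k}\Big\}.$$

The objective is strongly convex, so $H$ is well defined. Fitting a vector to separate estimates of its projections is a device from robust mean estimation; see Lugosi and Mendelson (2021). Here the truncation acts on the directions.

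**Lemma 2.** (i) *For all $z,z'$,*

$$\|H(z)-H(z')\|^2\le\ell\sqrt k\,[z-z'].$$

(ii) *Let $\zeta$ have independent centered coordinates with $Ee^{t\zeta_i}\le e^{t^2}$ for all $t$. Let $u$ be a fixed vector with $\sum\sqrt{\pi_i}|u_i|\le D\sqrt k$. Then*

$$E\|H(\zeta+u)-M\zeta\|^2\le k\{\omega(\ell)+12\ell^2D^2\},$$

*where $\omega(\ell)=C\ell^{-1/2}\log(3\ell)$ and $C$ is an absolute constant.*

Let $\mathcal G$ consist of the $C^2$ functions $g$ with $g,g',g''$ bounded and $Eg(e_1)=Eg'(e_1)=0$. Write $b=\mu-M\mu$, so that the least squares residuals are $\hat e=e+b-Me$. Given $g\in\mathcal G$ and an index set $S$, put

$$z_i=g(\hat e_i)1_S(i),\qquad z_i^0=g(e_i+b_i)1_S(i),\qquad h_S=\max_{i\in S}h_i .$$

**Lemma 3.** *Assume Conditions 1 and 3, and $h_SB/k\to0$. For fixed $\ell$,*

$$\sup_{\mu\in\mathcal M(B)}E\,[z-z^0]=o(\sqrt k).$$

*The bound depends on $F$ and $g$ only through upper bounds for $\sigma^2$, $|g|$, $|g'|$ and $|g''|$.*

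Part (b) also needs a smoothed map. With $G$ standard Gaussian in $\mathbb R^n$ and $0<\alpha\le1/2$, let

$$\bar H(y)=\alpha^{-1}E_GH(\alpha y+G).$$

**Lemma 4.** *Let $y=\zeta+u$ have independent coordinates in $[-1,1]$ and mean $u$, where $\sum\sqrt{\pi_i}|u_i|\le D\sqrt k$. Put $R=\bar H(y)-M\zeta$ and $\eta=\omega(\ell)+12\alpha^2\ell^2D^2$. Then*

$$E\|R\|^2\le\eta k/\alpha^2,\qquad E\|R-ER\|^2\le4\eta k .$$

We now prove the theorem. Least squares gives $\Gamma_n\le\sigma^2$. Lemma 1 with $\nu=0$ and $\tau\to\infty$ gives $\liminf\Gamma_n\ge1/I$. Since $\sqrt{h_i}=B\pi_i/\beta_i$ whenever $\beta_i>0$, we have for every $x>0$

$$\sum_{i:\beta_i>x}\sqrt{h_i}\le B/x. \tag{4}$$

**Sufficiency in (b).** Fix $\tau$, $A$ and $\nu\ne0$ with $J(\nu)\le I$. Take $S=\{i:\beta_i>4A\tau m_2(\nu)\}$. If $Z_n\to\infty$, then by (4) Lemma 1 applies with $s=1$. Letting $\tau,A\to\infty$ and then $J(\nu)\to\sigma^{-2}$ gives $\liminf\Gamma_n\ge\sigma^2$.

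**Necessity in (a).** Suppose $Z_n\not\to0$. For some $\varepsilon>0$, along a subsequence, $S=\{i:\beta_i>\varepsilon\}$ has $\pi(S)\to s>0$. Choose $\nu_0$ with $J(\nu_0)=I-d$ and $d>0$. Take

$$A=2,\qquad \nu=t\nu_0,\qquad t=\varepsilon/\{8\tau m_2(\nu_0)\}.$$

For large $\tau$ we have $t\le1$, and convexity gives $J(\nu)\le I-td$. By (4) and Lemma 1, along the subsequence,

$$\liminf\Gamma_n\ge\{I+\tau^{-2}-\tfrac34\,s\,t\,d\}^{-1}.$$

Since $t$ is of order $\tau^{-1}$, this exceeds $1/I$ for large $\tau$.

**Preparation for the upper bounds.** For $\varphi\in C_c^\infty$ define

$$g_\varphi=\varphi-q\arctan-E(\varphi-q\arctan)(e_1),\qquad q=\frac{E\varphi'(e_1)}{E\arctan'(e_1)} . \tag{5}$$

Then $g_\varphi\in\mathcal G$. Because $E\varphi'(e_1)=E(\varphi\psi)(e_1)$, the map $\varphi\mapsto g_\varphi$ extends to a continuous projection of $L^2(F)$ onto $\{1,\psi\}^\perp$. That subspace contains

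$$g^*(x)=x-\psi(x)/I ,$$

so $g^*$ is an $L^2(F)$ limit of functions of the form (5). Note that

$$E(e_1-g^*(e_1))^2=1/I,\qquad Ee_1g^*(e_1)=\sigma^2-1/I .$$

For $g\in\mathcal G$ let $\lambda(t)=Eg(e_1+t)$ and $\kappa=\sup|g''|$. Then $|\lambda'(t)|\le\kappa|t|$ and $|\lambda(t)|\le\kappa t^2$. Write $z^0=\zeta+u$, with $u_i=Ez_i^0=\lambda(b_i)1_S(i)$. If $S=\{i:\beta_i\le x\}$, then

$$h_SB/k\le x\sqrt h,\qquad \sum_i\sqrt{\pi_i}|u_i|\le\kappa x\sqrt k . \tag{6}$$

All bounds in the rest of this section are uniform over $\mathcal M(B)$.

**Sufficiency in (a).** If $Z_n\to0$, choose $x_n\to0$ so that $S=\{i:\beta_i\le x_n\}$ has $\pi(S)\to1$. Fix $g\in\mathcal G$ and a positive $\Lambda\ge\sup|g|$. Define

$$\hat\mu=MY-\Lambda H(z/\Lambda). \tag{7}$$

By Lemma 2(i), Lemma 3 and (6), replacing $z$ by $z^0$ changes this fit by $o(k)$ in mean square. Lemma 2(ii) applies to $z^0/\Lambda$, by Hoeffding's lemma, with $D=\kappa x_n/\Lambda\to0$. Finally,

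$$E\|M(\zeta-g(e))\|^2=\sum_ih_i\operatorname{Var}(\zeta_i-g(e_i))\le C\{h_SB+k\pi(S^c)\}=o(k).$$

These three bounds give

$$E\|\hat\mu-M\mu-M(e-g(e))\|^2\le k\{\Lambda^2\omega(\ell)+o(1)\}. \tag{8}$$

Also $E\|M(e-g(e))\|^2=kE(e_1-g(e_1))^2$. Letting $n\to\infty$, then $\ell\to\infty$, then $g\to g^*$ yields $\limsup\Gamma_n\le1/I$. This step does not use Condition 2.

**Necessity in (b).** Suppose $Z_n\not\to\infty$. For some finite $x$, along a subsequence, $S=\{i:\beta_i\le x\}$ has $\pi(S)\to s>0$. Approximate $g^*$ and rescale to obtain $g\in\mathcal G$ with $|g|\le1$ and $d=Ee_1g(e_1)>0$.

Apply Lemma 4 to $z^0$, with $D=\kappa x$. Choose first $\ell$ and then $\alpha$ so that $2\sigma\sqrt\eta\le ds/2$. Since $Me$ is centered,

$$
\begin{aligned}
E\langle Me,\bar H(z^0)\rangle
&=\sum_{i\in S}h_iE\,e_ig(e_i+b_i)+E\langle Me,R-ER\rangle\\
&\ge dk\,\pi(S)-C\sqrt{k\,h_SB}-2\sigma\sqrt\eta\,k\\
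&\ge k\{ds/2-o(1)\}.
\end{aligned}
$$

Lemmas 2(i) and 3 give $E\|\bar H(z)-\bar H(z^0)\|^2=o(k)$, so the same lower bound holds with $z$ in place of $z^0$. With Lemma 4 they also give $E\|\bar H(z)\|^2\le C_1k$ for a constant $C_1$. For $t>0$, the fit $MY-t\bar H(z)$ therefore has risk at most

$$k\{\sigma^2-t\,ds+C_1t^2+o(1)\}.$$

A small fixed $t$ shows that $\limsup\Gamma_n<\sigma^2$ along the subsequence. ∎

## 3. Examples

**Example 1: error laws.** Condition 1 is immediate for the three laws below, and $\mathcal T=\mathbb R$ in each case. To check Condition 2, let $\varphi\in L^2(F)$ satisfy $\int\varphi(x)f(x-t)\,dx=0$ for all $t$. By symmetry this says $\varphi*f=0$. We must show that $\varphi=0$.

For the Laplace density $e^{-|x|}/2$, we have $\varphi=\varphi*f-(\varphi*f)''=0$ in the sense of distributions. The two limits in Theorem 1 are $1$ and $2$.

For the logistic law,

$$f(x-t)/f(x)=e^{-t}\{1-(1-e^{-t})F(x)\}^{-2}.$$

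Expansion in powers of $1-e^{-t}$ shows that $\varphi$ is orthogonal to all polynomials in $F(x)$, and these are dense. The limits are $3$ and $\pi^2/3$.

For Student's law with $r>2$ degrees of freedom, $\varphi$ is a tempered distribution and $|\varphi|*f$ has polynomial growth. The Fourier transform of $f$ is smooth and positive away from zero. Hence every Schwartz function $\chi$ whose transform has compact support away from zero equals $f*\chi_1$ for a Schwartz function $\chi_1$. By Fubini's theorem, $\varphi*\chi=0$. The transform of $\varphi$ is thus supported at zero, so $\varphi$ is a polynomial. Convolution with $f$ preserves its leading coefficient, whence $\varphi=0$. The limits are $(r+3)/(r+1)$ and $r/(r-2)$.

**Example 2: completeness cannot be omitted.** Let $f(x)\propto\exp(-x^2/2+a\cos x)$. The expectation $E\cos e_1$ is positive at $a=0$ and tends to $-1$ as $a\to-\infty$. Choose $a<0$ for which it vanishes. Then

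$$\psi(x)=x+a\sin x,\qquad I=E\psi'(e_1)=1<\sigma^2,\qquad g^*(x)=-a\sin x .$$

Here $g^*\in\mathcal G$ and $\lambda\equiv0$. Take $S=\{1,\dots,n\}$ in (7). Since $u=0$, the proof of (8) needs only $h\to0$ and $hB/k\to0$. For balanced designs with $k/n\to0$, the information bound is then attainable for every $B=o(n)$. Both equivalences in Theorem 1 fail for this law.

**Example 3: polynomial regression.** As in Härdle's first example, let $V$ consist of the polynomials of degree less than $k$, evaluated at $t_i=(i-1)/n$. Assume $k^2/n\to0$. Markov's inequality $\|P'\|_2\le Ck^2\|P\|_2$ on $[0,1]$ gives

$$\Big|n^{-1}\sum_iP(t_i)^2-\int_0^1P^2\Big|\le\frac2n\int_0^1|PP'|=o(1)\int_0^1P^2 .$$

Thus $h_i=(1+o(1))K(t_i)/n$, where $K$ is the sum of the squares of the first $k$ orthonormal Legendre polynomials. Classical bounds (Szegő, 1975, Chapter 7) give

$$K(t)\le K(0)=k^2,\qquad K(t)\le Ck/\sqrt{t(1-t)} .$$

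The points within $\varepsilon$ of an endpoint have $\pi$-mass $O(\sqrt\varepsilon+k/n)$. At all other points $nh_i/k=O(\varepsilon^{-1/2})$. Together with (2), this puts both thresholds at $\sqrt{nk}$. Using only the largest leverage $h\sim k^2/n$ would have suggested $\sqrt n$.

**Example 4: unequal groups.** Take $k/2$ groups of size $m\to\infty$ and $k/2$ groups of size $m'\gg m$. Then $Z_n$ equals $B/(k\sqrt m)$ or $B/(k\sqrt{m'})$, each with probability $1/2$. The condition in (a) is $B\ll k\sqrt m$, and the condition in (b) is $B\gg k\sqrt{m'}$. So the two thresholds can have different orders.

## 4. M-estimates and unknown error distributions

**Proof of Theorem 2.** Scale $\phi$ so that $|\phi|\le1$. The function $\lambda(t)=E\phi(e_1+t)$ has $\lambda(0)=0$ and $q=\lambda'(0)=\int f\,d\phi>0$. Fix $t=8/q$.

In one group give $j$ observations the mean $t$, and give the others the mean $-\delta$, where $\delta=jt/(m-j)$. The group average is zero. Choose $\varepsilon\in(0,1/2]$ so small that $j\le\varepsilon m$ implies $\lambda(-\delta/2)\le-q\delta/4$. For such $j$ the group contributes at most $2jt^2$ to the squared bias, and

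$$E\sum\phi(Y_i+\delta/2)\le j-(m-j)q\delta/4=-j .$$

The sum has variance at most $m$. If $j^2\ge2m$, it is negative with probability at least $1/2$, and then the group estimate is at most $-\delta/2$. The group therefore contributes at least $m\delta^2/8\ge j^2t^2/(8m)$ to the risk.

Take $j=\lfloor\min(\varepsilon m,B/(2t^2))\rfloor$, which satisfies $j^2\ge2m$ if $C$ is large. Apply the construction in $\min(k,\lfloor B/(2jt^2)\rfloor)$ groups and set the remaining means to zero. If $B/(2t^2)\le\varepsilon m$, one group already contributes a constant multiple of $B^2/m$. Otherwise, since $B\le n$, at least a constant multiple of $B/m$ groups each contribute a constant multiple of $m$. ∎

**Proof of Theorem 3.** The lower bound is Lemma 1 with $\nu=0$. For the upper bound we first estimate the constants in (5), and then choose $\varphi$ from the data.

By (2), $B=o(\sqrt{nk})$. Also $k/n\le h\to0$. Put $\Delta=\hat e-e=b-Me$. Then $E\|\Delta\|^2\le B+\sigma^2k$, and $\sum\Delta_i=-\sum e_i$ because $V$ contains the constants.

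Let $\chi$ be bounded with two bounded derivatives, and put $v_i=\chi'(e_i)-E\chi'(e_1)$. Taylor's formula gives

$$\sum_i\{\chi(\hat e_i)-\chi(e_i)\}=-E\chi'(e_1)\sum_ie_i+\langle v,b\rangle-\langle Mv,Me\rangle+O(\|\Delta\|^2).$$

The terms on the right have expected absolute values $O(\sqrt n)$, $O(\sqrt B)$, $O(k)$ and $O(B+k)$. As $k\to\infty$, it follows that

$$E\Big|\frac1n\sum_i\chi(\hat e_i)-E\chi(e_1)\Big|=O\Big(\frac1{\sqrt n}+\frac{B+k}n\Big)=o\big(\sqrt{k/n}\big). \tag{9}$$

Let $\varphi_1,\varphi_2,\dots$ be dense in $C_c^\infty$ for the supremum norm, and hence dense in every $L^2(F)$. Put $g_j=g_{\varphi_j}$. Define $\hat g_j$ by replacing the expectations in (5) with averages over the residuals.

Both $q$ and its estimate are bounded in absolute value by $\sup_x(1+x^2)|\varphi_j'(x)|$. Hence $g_j$, $\hat g_j$ and their first two derivatives are bounded by a constant $\Lambda_j$ that does not depend on $F$. Jensen's inequality gives $E\arctan'(e_1)\ge(1+\sigma^2)^{-1}$, so (9) implies

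$$E\sup|\hat g_j-g_j|=o(\sqrt{k/n}).$$

Let $\hat\mu_j$ be the fit (7) computed with $\hat g_j$ and $\Lambda_j$. By (3) and Lemma 2(i), it satisfies (8) with $g=g_j$.

Fix an integer $r$, and choose $\ell$ so that $\omega(\ell)\sum_{j\le r}\Lambda_j^2\le r^{-2}$. Let $\hat\jmath\le r$ minimize

$$n^{-1}\sum_i\{\hat g_j(\hat e_i)^2-2\hat e_i\hat g_j(\hat e_i)\}.$$

Since $E\|\Delta\|^2=o(n)$, this criterion converges in $L^1$ to $E(e_1-g_j(e_1))^2-\sigma^2$. So does

$$k^{-1}\{\|M(e-g_j(e))\|^2-\|Me\|^2\},$$

which has that mean and has variance $O(k^{-2}\operatorname{tr}M^2)=O(1/k)$. Summing (8) over $j\le r$, we obtain

$$\{k^{-1}E\|\hat\mu_{\hat\jmath}-M\mu\|^2\}^{1/2}\le\min_{j\le r}\{E(e_1-g_j(e_1))^2\}^{1/2}+r^{-1}+o(1).$$

Every remainder above is uniform over $\mathcal M(B)$ and over the laws satisfying Condition 1 with $\sigma^2\le r$. We may therefore let $r\to\infty$ slowly, at a rate that does not depend on $F$. The minimum then tends to at most $I^{-1/2}$. ∎

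## 5. Proofs

We use three standard inequalities, in which $C$ is an absolute constant.

* **Dudley's inequality** (Ledoux and Talagrand, 1991, Chapter 11). Let $X$ be a separable centered process whose increments are sub-Gaussian for a metric with covering numbers $\mathsf N(\varepsilon)$. Then $\|\sup_{s,t}|X_s-X_t|\|_{L^2}\le C\int_0^\infty\sqrt{\log\mathsf N(\varepsilon)}\,d\varepsilon$.
* **The dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). Let $\|\cdot\|_*$ be a norm on $V$ and let $G$ be standard Gaussian in $V$. For each $\rho>0$, the ball $U$ can be covered by at most $\exp\{C(E\|G\|_*)^2/\rho^2\}$ sets of $\|\cdot\|_*$-diameter at most $\rho$.
* **The Efron–Stein inequality** (Steele, 1986). Let $R$ be a square integrable function of independent variables, and obtain $R^{(i)}$ by resampling the $i$th one. Then $E\|R-ER\|^2\le\frac12\sum_iE\|R^{(i)}-R\|^2$.

### Proof of Lemma 1

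If $s=0$ or $\nu=0$, we may take $S$ empty. Otherwise $B\to\infty$, since $\sum_S\sqrt{h_i}\ge k\pi(S)/\sqrt h$.

*The prior.* Let $\theta\sim N(0,\tau^2M)$. Put $r_i=A\tau\sqrt{h_i}\,1_S(i)$, and let $\chi_i$ denote truncation at $\pm r_i$. Write $|\nu|^-$ for the reflection of $|\nu|$ about zero, and put $\epsilon_i=2r_i|\nu|(\mathbb R)$. Define

$$Q_{i,t}=(1-\epsilon_i)\delta_0+r_i(|\nu|+|\nu|^-)+\chi_i(t)\nu .$$

For large $n$ this is a probability measure with mean zero and second moment at most $3r_im_2(\nu)$. Given $\theta$, draw independent $\xi_i\sim Q_{i,\theta_i}$, and set $\mu=\theta+\xi$.

We have $\|\mu-M\mu\|^2\le\|\xi\|^2$. Given $\theta$, the right side has mean at most $3B/4$. Its variance is $O(B)$, because the $\xi_i$ are uniformly bounded. Chebyshev's inequality and the second moment bound give

$$P\{\mu\notin\mathcal M(B)\}\to0,\qquad E\|M\xi\|^2=\sum_ih_iE\xi_i^2=O(k\sqrt h)=o(k). \tag{10}$$

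When $S$ is empty, $\xi=0$ and (10) is trivial.

*The information.* Given $\theta$, the $Y_i$ are independent with densities $p_i(y,\theta_i)$, where $p_i(y,t)=(Q_{i,t}*f)(y-t)$. Write $Q_{i,t}=(1-\epsilon_i)\delta_0+\epsilon_i\tilde Q$, with $\tilde Q$ a probability measure. With all functions evaluated at $y-t$, we have almost everywhere

$$\partial_tp_i=\{-(1-\epsilon_i)f'+\chi_i'(t)\,\nu*f\}-\epsilon_i\,\tilde Q*f' .$$

Apply $(a+b)^2/(c+d)\le a^2/c+b^2/d$ and the Cauchy–Schwarz bound $\int(\tilde Q*f')^2/(\tilde Q*f)\le I$. The information $I_i(t)$ of $p_i$ then satisfies

$$I_i(t)\le(1-\epsilon_i)^{-1}E\{(1-\epsilon_i)\psi+\chi_i'(t)\psi_\nu\}^2(e_1)+\epsilon_iI .$$

The right side is $J(\nu)+o(1)$ for $|t|<r_i$, uniformly in $i$, and it equals $I$ for $|t|>r_i$. For $i\in S$, $P\{|\theta_i|\ge r_i\}\le A^{-2}$.

Let $\Sigma$ be the gradient, in $\theta\in V$, of the log joint density of $(\theta,Y)$. The scores of the $Y_i$ are conditionally independent and centered, so

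$$E\|\Sigma\|^2=k\tau^{-2}+\sum_ih_iEI_i(\theta_i)\le k\{\bar I+o(1)\},$$

where $\bar I=\tau^{-2}+I-s(1-A^{-2})(I-J(\nu))$. For any bounded fit $\hat\theta$, integration by parts gives $E\langle\hat\theta-\theta,\Sigma\rangle=k$. This is the van Trees argument (Gill and Levit, 1995), and Cauchy–Schwarz yields

$$E\|\hat\theta-\theta\|^2\ge k/\{\bar I+o(1)\}. \tag{11}$$

By (10), the same bound holds with $M\mu=\theta+M\xi$ in place of $\theta$.

*Restriction to $\mathcal M(B)$.* Let $\hat\mu$ have maximal risk $\mathcal R$ over $\mathcal M(B)$. Let $\hat\theta$ be its projection onto the ball $K\sqrt k\,U$. Projection does not increase the loss when $M\mu$ lies in that ball. Hence, under the prior,

$$E\|\hat\theta-M\mu\|^2\le\mathcal R+4K^2k\,P\{\mu\notin\mathcal M(B)\}+4E\big(\|M\mu\|^2;\ \|M\mu\|>K\sqrt k\big).$$

The variables $\|M\mu\|^2/k$ are uniformly integrable, by (10) and the Gaussian law of $\theta$. Use (11), let $n\to\infty$, and then let $K\to\infty$. This gives $\liminf\Gamma_n\ge1/\bar I$.

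*The infimum of $J$.* Each $\psi_\nu$ is orthogonal in $L^2(F)$ to $1$ and $x$. Conversely, let $\varphi$ be orthogonal to every $\psi_\nu$. Then $t\mapsto E\varphi(e_1+t)$ is annihilated by $\mathcal N$, so it equals an affine function $a_0+a_1t$ on $\mathcal T$. Condition 2 gives $\varphi(x)=a_0+a_1x$.

Thus the $\psi_\nu$ are dense in $\{1,x\}^\perp$, and $\inf J$ is the squared norm of the projection of $\psi$ on the span of $1$ and $x$. Since $E\psi(e_1)=0$ and $Ee_1\psi(e_1)=1$, it equals $\sigma^{-2}$. ∎

### Proof of Lemma 2

(i) The objectives defining $H(z)$ and $H(z')$ differ everywhere by at most $[z-z']$. At a distance $d$ from its minimizer, each exceeds its minimum by at least $d^2/(\ell\sqrt k)$. Evaluate each objective at the minimizer of the other and add the two inequalities.

(ii) For any $z$ and any $v\in V$,

$$\|H(z)-v\|\le N(z,H(z))+N(z,v)\le2N(z,v)+\|v\|^2/(\ell\sqrt k).$$

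Take $z=\zeta+u$ and $v=M\zeta$. Put $r(a)=a-c(a)$ and $W=\sup_{a\in U}|\langle\zeta,r(a)\rangle|$. By (3), $N(z,v)\le W+\ell D\sqrt k$. Also $E\|M\zeta\|^4\le Ck^2$. Therefore

$$E\|H(\zeta+u)-M\zeta\|^2\le12EW^2+12\ell^2D^2k+Ck/\ell^2 . \tag{12}$$

We bound $W$ with two estimates of the Euclidean covering numbers of $r(U)$. First, $r$ is 1-Lipschitz and $r(0)=0$, so $\log\mathsf N(\varepsilon)\le k\log(3/\varepsilon)$ for $\varepsilon\le1$.

The second estimate combines leverage weights with the dual Sudakov inequality, in the manner of Bourgain, Lindenstrauss and Milman (1989). Let

$$\|a\|_*=\Big(\sum_ia_i^4/\pi_i\Big)^{1/4}.$$

A standard Gaussian vector in $V$ has $E\|G\|_*^4=3\sum h_i^2/\pi_i=3k^2$. Hence $U$ is covered by at most $\exp(Ck/\sqrt\ell)$ sets of $\|\cdot\|_*$-diameter at most $\ell^{1/4}$.

For $a\in U$, the set where $|a_i|>\ell\sqrt{\pi_i}$ has $\pi$-mass at most $\ell^{-2}$. Thus, for $a,a'\in U$, the vector $r(a)-r(a')$ is supported on a set $T$ with $\pi(T)\le2\ell^{-2}$. If $a$ and $a'$ lie in the same covering set, Cauchy–Schwarz gives

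$$\|r(a)-r(a')\|^2\le\sum_{i\in T}(a_i-a_i')^2\le\pi(T)^{1/2}\|a-a'\|_*^2\le\sqrt{2/\ell}.$$

So $\log\mathsf N(\varepsilon)\le Ck/\sqrt\ell$ for $\varepsilon\ge2\ell^{-1/4}$. Use the first estimate below this radius and the second above it. Dudley's inequality then gives

$$(EW^2)^{1/2}\le C\sqrt k\,\ell^{-1/4}\sqrt{\log(3\ell)} .$$

Substitution in (12) completes the proof. ∎

### Proof of Lemma 3

Put $w=Me$ and fix $K\ge1$. Since $[z-z^0]\le\|z-z^0\|\le C\|w\|$, the event $\|w\|>K\sqrt k$ contributes at most $C\sigma^2\sqrt k/K$ to the expectation. We work on its complement.

For $i\in S$ write

$$z_i-z_i^0=\{\lambda(b_i-w_i)-\lambda(b_i)\}+D_i(w_i),$$

where $D_i(t)$ is $g(e_i+b_i-t)-g(e_i+b_i)$ minus its expectation at fixed $t$.

The term in braces is at most $\kappa(|b_iw_i|+w_i^2)$ in absolute value. By (3), its contribution to the seminorm is at most

$$\kappa\ell\sqrt{h_S/k}\,\{K\sqrt{Bk}+K^2k\}=o(\sqrt k).$$

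The contribution of the other term is at most $\sup|X|$, where

$$X(a,v)=\sum_{i\in S}c(a)_iD_i(K\sqrt k\,v_i),\qquad (a,v)\in U\times U .$$

The $D_i$ are independent, centered, uniformly bounded and uniformly Lipschitz, and $D_i(0)=0$. Moreover $|c(a)_i|\le\ell\sqrt{h/k}$. Put $\rho=\ell K\sqrt h$, which tends to zero. The $i$th summand of $X$ is bounded by $C\rho|v_i|$, and its increments are bounded by $C(|a_i-a_i'|+\rho|v_i-v_i'|)$.

By Hoeffding's inequality, once $\rho\le1$ the process $X$ has sub-Gaussian increments for the metric

$$C\min(\rho,\ \|a-a'\|+\|v-v'\|).$$

Since $X(0,0)=0$ and the index set has dimension $2k$, Dudley's inequality gives

$$E\sup|X|\le C\sqrt k\,\rho\sqrt{\log(3/\rho)}=o(\sqrt k).$$

Now let $K\to\infty$. The constants depend only on the quantities named in the lemma. ∎

### Proof of Lemma 4

Put $\Phi(x)=H(x)-M(x-\alpha u)$, so that $R=\alpha^{-1}E_G\Phi(\alpha y+G)$. Apply Lemma 2(ii) with noise $\alpha\zeta+G$ and perturbation $\alpha u$. It gives

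$$E\|\Phi(\alpha y+G)\|^2\le\eta k ,$$

and Jensen's inequality proves the first assertion.

Resampling $y_i$ shifts the $i$th coordinate of $\alpha y$ by some $t_i$ with $|t_i|\le2\alpha\le1$. By the Gaussian change of measure,

$$R^{(i)}-R=\alpha^{-1}E_G\{\Phi(\alpha y+G)\,W_i\},\qquad W_i=\exp(t_iG_i-t_i^2/2)-1 .$$

Given $y$ and its resampled coordinates, the $W_i$ are independent and centered, with variances $e^{t_i^2}-1\le8\alpha^2$. Bessel's inequality, applied to each coordinate of $\Phi$, yields

$$\sum_i\|R^{(i)}-R\|^2\le8\,E_G\|\Phi(\alpha y+G)\|^2 .$$

The Efron–Stein inequality now gives $E\|R-ER\|^2\le4\eta k$. ∎
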